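# Efficient Online Portfolio with Polylogarithmic Regret Whenever It Is Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for online portfolio selection now attain regret $O(N\ln T)$ for $N$ assets and $T$ rounds. This is optimal when any vector of price relatives may occur, but restricted markets can be far easier. Let $V$ be the minimax regret of a learner who has unlimited computation and is told in advance the set from which the price relatives come. We give one deterministic polynomial-time algorithm that knows nothing about this set and has regret $O((V+1)^4\ln^5(NT))$ for every such set. Thus, whenever regret polylogarithmic in $N$ and $T$ is possible at all, it can be achieved efficiently, with no bound on the gradients. Some polynomial loss appears necessary: an exponent below $3/2$ in place of $4$ would solve negative-spike sparse PCA in a regime believed to be hard.

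## 1 Introduction

In Cover's portfolio problem [8], a learner divides her wealth among $N$ assets on each of $T$ rounds and then sees how the prices moved. Her regret is the logarithm of the factor by which the best constant-rebalanced portfolio (CRP) outperforms her. The same problem arises when mixing $N$ probabilistic predictors under the logarithmic loss.

Universal Portfolio has the optimal worst-case regret $O(N\ln T)$, but is expensive to run [8, 17]. Exponentiated Gradient [13] and Online Newton Step [10] are cheaper, but their bounds involve the largest gradient $G$, which may be unbounded. Soft-Bayes [21] avoids $G$ at the price of $\sqrt T$ regret. Luo, Wei and Zheng [19] obtained regret $O(N^2\ln^4T)$ by convex optimization alone. Later work reduced the running time [20, 26], then the regret [15], and recently both [16].

All of these bounds are polynomial in $N$ or in $T$, and the optimal one is vacuous once $N\ge T$. For unrestricted markets this cannot be helped. Yet a market with many assets may be driven by a few factors, or may never reward holding more than a few assets. For a set $\mathcal R$ of price relative vectors, let $V_T(\mathcal R)$ be the minimax regret when all vectors are known to come from $\mathcal R$. If $V_T(\mathcal R)$ is small, can an efficient learner benefit, even without knowing $\mathcal R$?

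Related questions have been studied for bounded linear losses. Particular structures such as low rank can be exploited [1, 12]. Mirror descent is nearly optimal for a known symmetric convex set of losses [23], and its regularizer can be computed in time exponential in the dimension [9]. We know of no polynomial-time guarantee that covers all sets, for portfolios or for linear losses.

We answer the question positively. Our algorithm, LADDER, has regret $O((V_T(\mathcal R)+1)^4\ln^5(NT))$ for all $\mathcal R$ simultaneously (Theorem 8). In particular, one may take $\mathcal R$ to be the set of vectors that actually occurred. Table 1 compares it with earlier results. Giving half of the initial wealth to the algorithm of [15] also retains the worst-case bound. Appendix A gives evidence that no polynomial-time algorithm has an exponent below $3/2$.

**Table 1.** Regret and running time. Logarithmic factors in the running time are omitted.

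| Algorithm | Regret | Time per round |
|---|---|---|
| Universal Portfolio [8, 17] | $N\ln T$ | $\mathrm{poly}(N,T)$ |
| EG [13] | $G\sqrt{T\ln N}$ | $N$ |
| Soft-Bayes [21] | $\sqrt{NT\ln N}$ | $N$ |
| Ada-BARRONS [19] | $N^2\ln^4T$ | $TN^{2.5}$ |
| VB-FTRL [15] | $N\ln(NT)$ | $N^2(T+N)$ |
| Jouanne et al. [16] | $N\ln(NT)$ | $N^5$ |
| LADDER (**this work**) | $(V_T(\mathcal R)+1)^4\ln^5(NT)$ | $\mathrm{poly}(N,T)$ |

The starting point is an insight of [19], developed in [20]: a comparator that causes trouble has already fallen behind the learner, and this negative regret pays for the trouble. It therefore suffices to compete with portfolios that have stayed ahead since some starting time. We show that when $V_T(\mathcal R)$ is small, the holdings of these portfolios lie close to a subspace of small dimension.

The difficulty is that this subspace keeps changing, and a learner who pays for every direction that ever enters it may pay for $N$ directions. Our main tool is a hierarchy of lists, ordered by age, that certifies which directions each holding depends on. Each holding loses its certificate only $O(\ln(NT))$ times, however the subspace moves.

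### 1.1 Notation and Setup

Let $N,T\ge2$ and $L=\ln(2NT)$. The notation $O(\cdot)$ hides absolute constants. On round $t$ the learner picks $x_t$ in the simplex $\Delta_N$ and then sees $r_t\in\mathbb R_+^N\setminus\{0\}$. For an interval $I$ of rounds, put
$$\rho_t=\frac{r_t}{\langle r_t,x_t\rangle},\qquad \mathrm{Reg}_I(w)=\sum_{t\in I}\ln\langle\rho_t,w\rangle .$$
The regret is $\max_{w\in\Delta_N}\mathrm{Reg}_{[1,T]}(w)$. The value $V_T(\mathcal R)\ge0$ is the infimum, over all strategies, of the worst regret on $\mathcal R^T$.

We first remove zero returns. Scale each $r$ so that $\max_ir_i=1$. Let $\epsilon=1/(NT)$ and $x^\circ=(x+\epsilon\mathbf 1)/(1+1/T)$. For every $x\in\Delta_N$,
$$\langle r,x\rangle\le\langle r+\epsilon\mathbf 1,x\rangle\le(1+1/T)\langle r,x^\circ\rangle .$$
So replacing each $r$ by $r+\epsilon\mathbf 1$ raises $V_T$ by at most $1$. Conversely, running an algorithm on the modified vectors and playing $x_t^\circ$ adds at most $1$ to its regret. After rescaling, we may therefore assume $\mathcal R\subseteq[e^{-L},1]^N$. From now on $V=V_T(\mathcal R)+1$, so $1\le V\le TL+1$.

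Let $Q$ be the least power of two with $Q\ge4N^2T^2$. A portfolio is *$k$-sparse* if it has at most $k$ nonzero entries, all multiples of $1/Q$. Rounding a portfolio on $k$ assets to a $k$-sparse one changes each return by at most $N/Q\le e^{-L}/(2T)$. This costs at most $1$ in log-wealth.

The *sparse mixture* gives initial wealth at least $N^{-1}(NQ)^{-k}$ to each $k$-sparse CRP, for every $k\le N$. Its regret is $O(kL)$ against every portfolio on $k$ assets, but it takes exponential time.

## 2 Residual-Penalized Leader

**Lots.** A *lot* is a pair $j=(i_j,\mu_j)$ of an asset and a size $\mu_j\in\{1,\frac12,\dots,\frac1Q\}$. Let $\mathcal J$ be the set of lots and $\Gamma=2L$. Define
$$a_{t,j}=\min\{\mu_j\rho_{t,i_j},\Gamma\}-\mu_j\in[-\Gamma,\Gamma].$$
We write $a_t$ for a row of this matrix. We write $a^j$ for a column, restricted to the rounds under discussion.

For $y\in\mathbb R_+^{\mathcal J}$, let $x(y)$ be the portfolio proportional to $\sum_jy_j\mu_je_{i_j}$, or the uniform portfolio if $y=0$. Since $\langle\rho_t,x_t\rangle=1$,
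$$x_t=x(y)\quad\Longrightarrow\quad\langle a_t,y\rangle\le0. \tag{1}$$

The integer $k$ will be a guess for $200V$. It determines the following parameters:
$$h=\lceil\log_2|\mathcal J|\rceil,\quad p_\ell=2^{\ell-h},\quad H=kh+1,\quad M=8kL,\quad W=(h+1)M,$$
$$\beta=\frac1{16k\Gamma},\quad B=C_2k^4L^5,\quad\sigma^2=C_1kL^2B,\quad\kappa=\frac{\sigma^2}H,\quad\eta=\frac1{\sqrt\kappa}.$$
The absolute constant $C_1\ge1$ is fixed after Lemma 5, and $C_2$ is then taken large enough. Since $h=O(L)$, we can ensure
$$\kappa\ge25HW\Gamma^2. \tag{2}$$

On $Y=\{y\ge0:\|y\|_1\le2k\}$ we use the quadratic gain
$$g_t(y)=\langle a_t,y\rangle-\beta\langle a_t,y\rangle^2 .$$
Note that $\beta|\langle a_t,y\rangle|\le\frac18$ on $Y$.

The *encoding* $v\in Y$ of a $k$-sparse portfolio $u$ has one nonzero entry for each asset $i$ that $u$ holds. It is $v_{(i,\mu)}=u_i/\mu\in[1,2)$, where $\mu$ is the largest size not exceeding $u_i$. The next lemma removes the need for a gradient bound: if one of these lots is clipped, the clipped gain already exceeds any possible logarithmic gain.

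**Lemma 1.** *If $v$ encodes $u$, then $g_t(v)\ge\ln\langle\rho_t,u\rangle+\frac1{32}\min\{1,\ln^2\langle\rho_t,u\rangle\}$.*

**Residuals.** Take an ordered list $S$ of lots, a rate $p\in(0,1]$, a set $I$ of rounds and a ridge $\nu>0$. Write $l\prec j$ if $l$ precedes $j$ in $S$. Define residuals $E_j=E_j(S,p,I,\nu)$ and weights $\omega_j$ recursively by
$$E_j=\min_\phi\Big\{\Big\|a^j-\sum_{l\prec j}\phi_la^l\Big\|^2+\sum_{l\prec j}\frac{\phi_l^2}{\omega_l}\Big\},\qquad\omega_j=\frac p{\nu+(1-p)E_j}. \tag{3}$$
This is a deterministic substitute for regressing each column on a random sample of its predecessors, taken at rate $p$. It is related to online leverage scores [7].

**Lemma 2.**

1. *Deleting other lots from $S$, enlarging $I$, or increasing $\nu$ cannot decrease $E_j$.*
2. *For disjoint $I_1,\dots,I_n$, we have $\sum_bE_j(S,p,I_b,\nu)\le E_j(S,p,\bigcup_bI_b,n\nu)$.*
3. *Let $K=\mathrm{Id}+\sum_{l\prec j}\omega_la^la^{l\top}$ and $K'=K+\omega_ja^ja^{j\top}$. Then $E_j=a^{j\top}K^{-1}a^j$ and*
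$$\omega_j\,a^{j\top}K'^{-1}a^j=1-\frac{\det K}{\det K'}=\frac{pE_j}{\nu+E_j}\le p .$$

Lemmas 1 and 2 are proved in Appendix B.

Our base learner follows the entropy-regularized leader and charges each lot for its residual. The charge is a version of the second-order correction of [11, 24]. Write $\mathrm{KL}(y\|y')=\sum_j(y_j\ln\frac{y_j}{y'_j}-y_j+y'_j)$.

> **Algorithm 1: Residual-Penalized Leader (RPL)**
>
> **Input:** $k$, a starting time $\tau$, and fixed ordered lists $S_0,\dots,S_h$.
>
> For $t=\tau,\tau+1,\dots$, with columns restricted to $(\tau,t]$:
>
> 1. For each $\ell$, compute the weights (3) for $(S_\ell,p_\ell,(\tau,t],\kappa)$. Let $\omega_{t,j}$ be the sum of the weights of $j$ over the lists that contain it.
> 2. Set $K_t=\mathrm{Id}+\sum_j\omega_{t,j}a^ja^{j\top}$, and $D_{t,j}=a^{j\top}K_t^{-1}a^j$ for all $j\in\mathcal J$. In particular $D_\tau=0$.
> 3. Set $Y_t=\{y\in Y:y_j=0\text{ whenever }D_{t,j}>\sigma^2\}$.
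> 4. Output the maximizer $y_{t+1}$ over $Y_t$ of
> $$F_t(y)=\sum_{t'=\tau+1}^tg_{t'}(y)-4\eta\langle D_t,y\rangle-\frac1\eta\mathrm{KL}\big(y\,\big\|\,\mathbf 1/|\mathcal J|\big).$$

**Theorem 3.** *Suppose $\sum_\ell p_\ell|S_\ell|\le W$. For arbitrary rows in $[-\Gamma,\Gamma]^{\mathcal J}$, every $t\ge\tau$, and every $v\in Y_t$ with entries at most $2$,*
$$\sum_{t'=\tau+1}^t\big(g_{t'}(v)-g_{t'}(y_{t'})\big)\le O\Big(\frac{kL}\eta\Big)+4\eta\langle D_t,v\rangle+\frac{7WL}\beta .$$

The last term replaces the dimension term of Online Newton Step. It depends on the mass $W$ of the lists, even if their columns later acquire full rank. It remains to supply lists of small mass that leave the comparator with small residuals.

## 3 LADDER

For each starting time $s$ we keep a *ladder* of nested lists $S_0\supseteq\dots\supseteq S_h$. A lot is deleted once every portfolio containing it has fallen behind the learner. A lot that its predecessors do not explain is appended to the next list, where the rate is twice as large.

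The halving is reminiscent of [5, 6]. What matters here is the order by age: a lot's residual never depends on lots that joined its list later.

After every round we launch a copy of RPL on a snapshot of each ladder. The copies are combined by Prod [4], applied to gains defined at the master's own prediction, in the spirit of [25].

> **Algorithm 2: LADDER**
>
> For each power of two $k\le400(TL+1)$ and each $s\in[1,T]$, create a ladder just before round $s$. It has $S_0=\mathcal J$ in any order, and all other lists empty.
>
> For each $c=(k,s,\tau)$ with $s-1\le\tau<T$, run RPL with the lists of ladder $(k,s)$ as they stand just before round $\tau+1$. Call its outputs $y^c_t$, with $y^c_t=0$ for $t\le\tau$. Let $\beta_c$ be its value of $\beta$, and set $\pi_1(c)=1$.
>
> For $t=1,\dots,T$:
>
> 1. Play $x_t=x\big(\sum_c\pi_t(c)\beta_cy_t^c\big)$ and observe $r_t$.
> 2. Set $\pi_{t+1}(c)=\pi_t(c)(1+\beta_c\langle a_t,y^c_t\rangle)$.
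> 3. Update every ladder $(k,s)$ with $s\le t$:
>    - **Delete.** For each $j\in S_0$, compute $\max\{\mathrm{Reg}_{[s,t]}(w):w\in\Delta_N,\ w_{i_j}\ge\mu_j\}$ to within $\frac12$. If the result is below $-\frac12$, remove $j$ from all lists.
>    - **Promote.** For $\ell=0,\dots,h-1$, append to $S_{\ell+1}$ every $j\in S_\ell\setminus S_{\ell+1}$ with $E_j(S_\ell,p_\ell,[s,t],\sigma^2)>\sigma^2$.

By (1), the sum $\sum_c\pi_t(c)$ never increases, so it stays $O(T^2L)$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, every copy satisfies, for all $t$,
$$\sum_{t'=\tau+1}^tg_{t'}(y^c_{t'})\le O(L/\beta_c). \tag{4}$$

The minimax value enters through two lemmas. The first lets us restrict attention to sparse comparators. The second bounds the dimension of the lots that survive deletion.

**Lemma 4.** *On any sequence of at most $T$ vectors from $\mathcal R$, some $\lfloor200V\rfloor$-sparse CRP has log-wealth within $O(VL^2)$ of the best CRP.*

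**Lemma 5.** *Let $k\ge200V$ and $I=[s,t]$. Suppose that $\max_w\mathrm{Reg}_I(w)\le2B$, and that some $u$ satisfies*
$$\mathrm{Reg}_I(u)\ge0,\qquad\sum_{t'\in I}\min\{1,\ln^2\langle\rho_{t'},u\rangle\}\le32B .$$
*Then, in ladder $(k,s)$ after round $t$, all columns $a^j\in\mathbb R^I$ with $j\in S_0$ lie within distance $O(L\sqrt{kB})$ of one subspace of dimension at most $k$.*

The constant in Lemma 5 does not depend on $C_1$ or $C_2$. We fix $C_1$ so that this distance is at most $\sigma/3$.

The next two lemmas say that the snapshots then have small mass, and that a few of them serve any sparse comparator.

**Lemma 6.** *Whenever the conclusion of Lemma 5 holds, $p_\ell|S_\ell|\le M$ for all $\ell$.*

**Lemma 7.** *Let $e\ge s$. Suppose $v$ is supported on at most $k$ lots, none deleted from ladder $(k,s)$ before round $e$. Then there are times $s-1=\tau_1<\dots<\tau_{n+1}=e$, with $n\le H$, such that the following holds. If $D^{(b)}$ is the vector $D_{\tau_{b+1}-1}$ of copy $(k,s,\tau_b)$, then for every $j$ in the support of $v$,*
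$$\max_bD^{(b)}_j\le\sigma^2,\qquad\sum_{b=1}^nD^{(b)}_j\le(h+1)\sigma^2 .$$

These lemmas give the main result.

**Theorem 8.** *For every set $\mathcal R$ and every sequence in $\mathcal R^T$, the regret of LADDER is $O\big((V_T(\mathcal R)+1)^4\ln^5(NT)\big)$.*

*Proof.* Take the power of two $k\in[200V,400V)$. By Lemma 4, it suffices to show that $\mathrm{Reg}_I(u)\le B$ for all intervals $I$ and all $k$-sparse $u$.

Suppose not. Choose a counterexample $u$, $I=[s,e']$ with $I$ as short as possible, and let $v$ encode $u$. By Lemma 1, there is a first time $e\le e'$ at which $\sum_{t=s}^eg_t(v)>B$. For $s\le t<e$ we have three facts:

- $\mathrm{Reg}_{[s,t]}(u)>0$, because $\mathrm{Reg}_{[t+1,e']}(u)\le B$ by minimality.
- $\max_w\mathrm{Reg}_{[s,t]}(w)\le B+O(VL^2)\le2B$, by minimality and Lemma 4.
- $\sum_{t'=s}^t\min\{1,\ln^2\langle\rho_{t'},u\rangle\}\le32B$, by Lemma 1, the first fact and the choice of $e$.

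By Lemmas 5 and 6, every copy $(k,s,\tau)$ with $\tau<e$ meets the condition of Theorem 3. For $\tau=s-1$ this holds because $p_0|\mathcal J|\le1$. By the first fact, no lot of $v$ is deleted before round $e$, so Lemma 7 applies.

On the rounds strictly between $\tau_b$ and $\tau_{b+1}$, apply Theorem 3 and (4) to copy $(k,s,\tau_b)$. This is allowed because $D^{(b)}_j\le\sigma^2$ on the support of $v$. On round $\tau_{b+1}$, use $g_t(v)\le2k\Gamma$. Summing over $b$ gives
$$\sum_{t=s}^eg_t(v)\le O\Big(\frac{HkL}\eta+\eta kL\sigma^2+\frac{HWL}\beta\Big)=O\big(kL\sigma\sqrt H+k^3L^5\big)=O\big(k^2L^{5/2}\sqrt B+k^3L^5\big).$$
The last expression is $O(B/\sqrt{C_2})$. For large $C_2$ it is below $B$, which contradicts the choice of $e$. ∎

**Corollary 9.** *If every sequence from $\mathcal R$ has an optimal CRP on at most $d$ assets, LADDER has regret $O(d^4\ln^9(NT))$.*

Indeed, the sparse mixture shows that $V_T(\mathcal R)=O(dL)$. By Carathéodory's theorem, the corollary covers price relatives that lie in an unknown subspace of dimension $d-1$. It also covers markets of full rank. For example, suppose every $r_t$ is concave in the asset index under some unknown ordering of the assets. Then two adjacent assets always suffice.

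**Computational complexity.** We count arithmetic operations on real numbers. There are $O(TL)$ ladders and $O(T^2L)$ copies. On each round they perform linear algebra on matrices with at most $T$ rows and $O(NL)$ columns. They also solve explicit concave maximization problems, so the time per round is $\mathrm{poly}(N,T)$.

Exact maximizers are not needed. Since $F_t$ is strongly concave, a point of $Y$ within $\ell_1$-distance $1/(T\Gamma)$ of $y_{t+1}$ can be found in polynomial time. Using such points preserves (4). It adds at most $2$ to the bound of Theorem 3, because that theorem holds for arbitrary rows.

## 4 Detailed Analysis

### Analysis of RPL

We split each new row into a combination of earlier rows and a remainder. The curvature of the earlier gains pays for the first part, and the penalty pays for the second.

**Lemma 10.** *Assume the condition of Theorem 3. For $t>\tau$, let $A$ be the matrix with rows $a_{\tau+1},\dots,a_{t-1}$. We can write $a_t=A^\top c_t+z_t$ so that:*

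1. *$D_{t,j}\ge D_{t-1,j}+z_{t,j}^2/2$ for all $j$;*
2. *$\eta|z_{t,j}|\le2/5$ whenever $D_{t-1,j}\le\sigma^2$;*
3. *$\sum_t\|c_t\|^2\le14WL$.*

*Proof.* Let $q_j=\sum_{\ell:j\in S_\ell}p_\ell$, so that $\sum_jq_j\le W$. By Lemma 2, $\omega_{t,j}$ is nonincreasing in $t$. Using also $E_j\le T\Gamma^2\le T\kappa$, we get
$$\frac{q_j}{(1+T)\kappa}\le\omega_{t,j}\le\frac{q_j}\kappa,\qquad\omega_{t,j}D_{t,j}\le q_j. \tag{5}$$

Put $\Omega=\mathrm{diag}(\omega_{t-1})$, $c_t=K_{t-1}^{-1}A\Omega a_t$ and $z_t=a_t-A^\top c_t$. Expanding the squares gives
$$\lambda_t:=a_t^\top\Omega a_t-c_t^\top K_{t-1}c_t=\|c_t\|^2+z_t^\top\Omega z_t .$$
Hence $\|c_t\|^2\le\lambda_t$. Moreover, both $\lambda_t$ and $c_t^\top K_{t-1}c_t$ are at most $a_t^\top\Omega a_t\le\zeta:=W\Gamma^2/\kappa\le1$. Cauchy–Schwarz in the $K_{t-1}$-norm gives
$$z_{t,j}^2\le2\Gamma^2+2\zeta D_{t-1,j}. \tag{6}$$
If $D_{t-1,j}\le\sigma^2=H\kappa$, the right side is at most $4HW\Gamma^2\le4\kappa/25$ by (2). This proves part 2.

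Let $K_t^+=\mathrm{Id}+\sum_j\omega_{t-1,j}a^ja^{j\top}$ on the rounds $(\tau,t]$. This matrix has the new row but the old weights. The Schur complement of $K_{t-1}$ in it is $1+\lambda_t$, so
$$\det K_t^+=(1+\lambda_t)\det K_{t-1},\qquad a^{j\top}(K_t^+)^{-1}a^j=D_{t-1,j}+\frac{z_{t,j}^2}{1+\lambda_t}. \tag{7}$$
Since $K_t\preceq K_t^+$, part 1 follows.

By the Cauchy–Binet formula, the determinant of $K=\mathrm{Id}+\sum_j\omega_ja^ja^{j\top}$ is a polynomial in $\omega$ with nonnegative coefficients. So $\ln\det K$ is convex in the variables $\ln\omega_j$. Its partial derivatives are $\omega_ja^{j\top}K^{-1}a^j$, and at $K_t^+$ they are at most $5q_j$ by (5)–(7). Therefore
$$\ln\det K_t^+-\ln\det K_t\le5\sum_{j:q_j>0}q_j\ln\frac{\omega_{t-1,j}}{\omega_{t,j}} .$$
By (5), these differences sum over $t$ to at most $5WL$.

Next compare the weights $\omega_T$ with $\omega_T/T$. The same convexity, (5), and the bound $\ln\det(\mathrm{Id}+X)\le\operatorname{tr}X$ give $\ln\det K_T\le W\ln T+\zeta\le2WL$. Now (7) yields $\sum_t\ln(1+\lambda_t)\le7WL$. Part 3 follows because $\lambda_t\le1$. ∎

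*Proof of Theorem 3.* Let $y=y_{t+1}$ and $\delta=y-y_t$. By Lemma 10, $y\in Y_t\subseteq Y_{t-1}$. The entropy makes $y_t$ positive on every coordinate allowed in $Y_{t-1}$. First-order optimality then gives
$$F_{t-1}(y)\le F_{t-1}(y_t)-\beta\|A\delta\|^2-\tfrac1\eta\mathrm{KL}(y\|y_t).$$
Let $\gamma=1-2\beta\langle a_t,y_t\rangle\in[\frac34,\frac54]$. By concavity,
$$g_t(y)\le g_t(y_t)+\gamma\langle c_t,A\delta\rangle+\gamma\langle z_t,\delta\rangle .$$
We have $\gamma\langle c_t,A\delta\rangle-\beta\|A\delta\|^2\le\|c_t\|^2/(2\beta)$.

Put $\xi_j=\eta\gamma z_{t,j}$. On the allowed coordinates, Lemma 10 gives $|\xi_j|\le\frac12$ and $\xi_j^2\le4\eta^2(D_{t,j}-D_{t-1,j})$. Combining these bounds,
$$F_t(y)-F_{t-1}(y_t)-g_t(y_t)-\frac{\|c_t\|^2}{2\beta}\le\frac1\eta\Big(\sum_jy_j(\xi_j-\xi_j^2)-\mathrm{KL}(y\|y_t)-\sum_jy_{t,j}\xi_j\Big).$$
The maximum of the bracket over $y\ge0$ is $\sum_jy_{t,j}(e^{\xi_j-\xi_j^2}-1-\xi_j)\le0$.

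Now sum over rounds. The theorem follows from $F_\tau\le0$, $F_t(v)\le F_t(y_{t+1})$, the bound $\mathrm{KL}(v\|\mathbf 1/|\mathcal J|)=O(kL)$, and part 3 of Lemma 10. ∎

### Consequences of a small minimax value

Fix vectors $r_1,\dots,r_n\in\mathcal R$ with $n\le T$, and let $u^*$ be a best CRP for them. Define
$$f_w(t)=\frac{\langle r_t,w\rangle}{\langle r_t,u^*\rangle},\qquad\mathrm{gap}(w)=n-\sum_tf_w(t),\qquad d_H(w,w')=\big\|\sqrt{f_w}-\sqrt{f_{w'}}\big\|_2 .$$
The gap is affine in $w$. By optimality of $u^*$, it is nonnegative on $\Delta_N$, and it vanishes on portfolios supported within the support of $u^*$. With $\psi(z)=z-1-\ln z\ge0$, the log-wealth that $w$ loses to $u^*$ is
$$-\sum_t\ln f_w(t)=\mathrm{gap}(w)+\sum_t\psi(f_w(t)). \tag{8}$$

**Lemma 11.** *For $\Lambda\ge V$, the set $\{w:\mathrm{gap}(w)\le\Lambda\}$ is covered by at most $e^{6V}$ balls of $d_H$-radius $\sqrt{24\Lambda}$.*

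*Proof.* We use Shtarkov's argument [22]. Since $d_H^2\le2n$, we may assume $n\ge12\Lambda$. Let $m=\lceil nV/\Lambda\rceil$, so that $m\le n$ and $m\le2nV/\Lambda$.

Take a strategy with regret at most $V$ on $\mathcal R^T$. It also has regret at most $V$ on $\mathcal R^m$. To see this, extend a sequence of length $m$ by repeatedly choosing one of its own vectors on which the strategy earns no more than that sequence's best CRP. Such a vector exists because gaps are nonnegative.

For $\mathbf t\in[n]^m$, put $P_w(\mathbf t)=\prod_{l=1}^m(f_w(t_l)/n)$. If the strategy plays $x_1,\dots,x_m$ on $r_{t_1},\dots,r_{t_m}$, then $\max_wP_w(\mathbf t)\le e^V\prod_l(f_{x_l}(t_l)/n)$. Summing over $t_m$, then $t_{m-1}$, and so on gives
$$\sum_{\mathbf t}\max_wP_w(\mathbf t)\le e^V. \tag{9}$$

If $\mathrm{gap}(w)\le\Lambda$, then $P_w$ has total mass at least $(1-\Lambda/n)^m\ge e^{-4V}$. If $d_H(w,w')^2>24\Lambda$, then
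$$\sum_{\mathbf t}\min\{P_w,P_{w'}\}\le\Big(\frac1n\sum_t\sqrt{f_w(t)f_{w'}(t)}\Big)^m\le\Big(1-\frac{12\Lambda}n\Big)^m\le e^{-12V}.$$
Suppose the set contained $q=\lceil2e^{5V}\rceil\le e^{6V}$ points separated in this way. A maximum of nonnegative numbers is at least their sum minus their pairwise minima. The left side of (9) would then be at least $qe^{-4V}-q^2e^{-12V}/2>e^V$, a contradiction. So a maximal separated set gives the cover. ∎

*Proof of Lemma 4.* We use partial coloring [2] with the potential $\Phi(w)=\sum_tf_w(t)\ln f_w(t)$. Start from $w=u^*$, where $\Phi=0$. Supports will only shrink, so all gaps below are zero.

Suppose $w$ holds $q>200V$ assets, and let $b=\lfloor q/4\rfloor>48V$. Pair up the $2b$ lightest of these assets. Their total weight is at most $\frac12$. Consider indicator vectors $\chi$ that select one asset from each pair. By the Gilbert–Varshamov bound, there are at least $e^{b/8}>e^{6V}$ of them that pairwise disagree on more than $b/4$ pairs.

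With $\odot$ denoting the entrywise product, define the portfolios
$$w_\chi=w\odot\big(\mathbf 1+\tfrac12(\chi-\langle w,\chi\rangle\mathbf 1)\big)\le\tfrac32w .$$
By Lemma 11 with $\Lambda=V$, two of them satisfy $d_H(w_\chi,w_{\chi'})^2\le96V$. Put
$$\delta=\chi-\chi',\qquad\theta=\langle w,\delta\rangle\in[-\tfrac12,\tfrac12],\qquad\theta_t=\frac{\langle r_t,w\odot\delta\rangle}{\langle r_t,w\rangle}.$$
Then $f_{w_\chi}(t)-f_{w_{\chi'}}(t)=f_w(t)(\theta_t-\theta)/2$. Since $(\sqrt{f_{w_\chi}}+\sqrt{f_{w_{\chi'}}})^2\le6f_w$, we get
$$\sum_tf_w(t)(\theta_t-\theta)^2\le24\cdot96V .$$

Let $w'=w\odot(\mathbf 1\pm\delta)/(1\pm\theta)$, where the sign is chosen with probability $(1\pm\theta)/2$. The ratio $Z_t=f_{w'}(t)/f_w(t)$ has mean $1$ and variance $(\theta_t-\theta)^2/(1-\theta^2)$. As $z\ln z\le z^2-z$,
$$\mathbb E\,\Phi(w')-\Phi(w)=\sum_tf_w(t)\,\mathbb E[Z_t\ln Z_t]\le\sum_tf_w(t)\operatorname{Var}Z_t=O(V).$$
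So one of the signs increases $\Phi$ by only $O(V)$. Either sign removes more than $b/4\ge q/20$ assets. After $O(\ln N)$ steps we reach a portfolio $w$ on at most $200V$ assets with $\Phi(w)=O(VL)$.

For $z\ge e^{-L}$ we have $\psi(z)\le O(L)(z\ln z-z+1)$. For $z\ge\frac12$ this follows by comparing second derivatives, and for $z<\frac12$ it follows from $\psi(z)\le L$. By (8), $w$ loses $O(L)\Phi(w)=O(VL^2)$. Rounding costs at most $1$ more. ∎

*Proof of Lemma 5.* Use the notation above for the vectors of the interval $I$. In this proof, $t$ ranges over $I$.

*Step 1: surviving lots have small gap and little clipping.* Let $j=(i,\mu)\in S_0$. Some $w$ with $w_i\ge\mu$ has $\mathrm{Reg}_I(w)\ge-1$, so it loses at most $3B$ to $u^*$. By (8) and the inequality $(z-2)_+\le2\psi(z)$,
$$\mu\,\mathrm{gap}(e_i)\le3B,\qquad\sum_t(\mu f_{e_i}(t)-\Gamma)_+\le\sum_t(f_w(t)-2)_+\le6B. \tag{10}$$

*Step 2: change of normalization.* Let $b^j=\min\{\mu f_{e_i},\Gamma\}-\mu\in\mathbb R^I$. We have $\rho_{t,i}=\alpha_tf_{e_i}(t)$, where $\alpha_t=\langle\rho_t,u\rangle/f_u(t)$. Hence $|a_{t,j}-b^j(t)|\le\Gamma\min\{1,|\ln\alpha_t|\}$.

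Now $\min\{1,\ln^2z\}\le3\psi(z)$, and $\sum_t\psi(f_u(t))\le2B$ by (8). Together with the hypothesis on $u$, this gives
$$\|a^j-b^j\|=O(\Gamma\sqrt B).$$

*Step 3: covering the convex hull.* For a distribution $\varpi$ on $S_0$, let
$$w_\varpi=\sum_j\varpi_j\big((1-\mu_j)u^*+\mu_je_{i_j}\big),\qquad\tilde f_\varpi=\mathbf 1+\sum_j\varpi_jb^j\in[0,\Gamma+1]^I .$$
By (10), $\mathrm{gap}(w_\varpi)\le3B$ and
$$\big\|\tilde f_\varpi^{1/2}-f_{w_\varpi}^{1/2}\big\|^2\le\|\tilde f_\varpi-f_{w_\varpi}\|_1\le6B .$$
Apply Lemma 11 with $\Lambda=3B$. If $w_\varpi$ and $w_{\varpi'}$ lie in the same ball, then
$$\|\tilde f_\varpi-\tilde f_{\varpi'}\|\le2\sqrt{\Gamma+1}\,\big\|\tilde f_\varpi^{1/2}-\tilde f_{\varpi'}^{1/2}\big\|=O(\sqrt{\Gamma B}).$$
By Step 2, the convex hull of $\{a^j:j\in S_0\}$ is covered by at most $e^{6V}$ sets of diameter at most $\Delta=O(L\sqrt B)$.

*Step 4: a volume comparison.* Arguments of this type relate widths of polytopes to estimation risk in [14]. Let $d=k-1\ge6V$. Suppose no subspace of dimension at most $k$ is within distance $\varrho$ of all the columns. Then we can greedily choose $d+1$ columns, each at distance more than $\varrho$ from the span of the previous ones.

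Their simplex has $d$-dimensional volume more than $\varrho^d/d!$. By Step 3, this volume is at most $e^{6V}(2\pi e/d)^{d/2}\Delta^d$. Hence $\varrho<12\sqrt k\,\Delta$. ∎

### Analysis of the ladder

Lots join a list only at its end, so the predecessors of a lot can only disappear. By Lemma 2, its residual $E_j(S_\ell,p_\ell,[s,t],\sigma^2)$ is therefore nondecreasing in $t$.

*Proof of Lemma 6.* We use induction on $\ell$, starting from $p_0|S_0|\le1$. Suppose $p_\ell|S_\ell|\le M$. Let $X=\sum_{j\in S_\ell}\omega_ja^ja^{j\top}$, with the weights (3) for $(S_\ell,p_\ell,[s,t],\sigma^2)$.

By monotonicity, every member of $S_{\ell+1}$ still has residual above $\sigma^2$ in $S_\ell$. By part 3 of Lemma 2, each contributes at least $p_\ell/2$ to $\ln\det(\mathrm{Id}+X)$. The other lots contribute nonnegative amounts.

On the other hand, $\omega_j\le p_\ell/\sigma^2$. So $\operatorname{tr}X\le MT\Gamma^2/\sigma^2\le T$, and the trace of $X$ on the orthogonal complement of the subspace is at most $M/9$. Fischer's determinant inequality gives
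$$\frac{p_\ell|S_{\ell+1}|}2\le\ln\det(\mathrm{Id}+X)\le k\ln(1+T)+\frac M9\le\frac M4 .$$
Since $p_{\ell+1}=2p_\ell$, the induction is complete. ∎

*Proof of Lemma 7.* Let $\tau_2,\dots,\tau_n$ be the rounds in $[s,e-1]$ on which a lot of $v$ is promoted. Each lot is promoted at most $h$ times, so $n\le H$. Put $I_b=(\tau_b,\tau_{b+1}-1]$, and let $S_\ell^{(b)}$ be the lists given to copy $(k,s,\tau_b)$.

Fix a lot $j$ of $v$ and a level $\ell$. Let $\mathcal B$ be the set of $b$ for which $S_\ell^{(b)}$ is the highest list containing $j$. It suffices to show that $\sum_{b\in\mathcal B}D_j^{(b)}\le\sigma^2$.

If $\ell=h$, then $p_h=1$ and $j$ has weight $1/\kappa$ in this list. Part 3 of Lemma 2 gives $D^{(b)}_j\le\kappa$, so the sum is at most $H\kappa=\sigma^2$.

If $\ell<h$ and $\mathcal B$ is nonempty, let $t^*=\tau_{\max\mathcal B+1}-1$. Let $S^*$ be the list $S_\ell$ after round $t^*$. For each $b\in\mathcal B$, the predecessors of $j$ in $S^*$ form a sublist of its predecessors in $S^{(b)}_\ell$. By Lemma 2,
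$$\sum_{b\in\mathcal B}D^{(b)}_j\le\sum_{b\in\mathcal B}E_j(S^{(b)}_\ell,p_\ell,I_b,\kappa)\le\sum_{b\in\mathcal B}E_j(S^*,p_\ell,I_b,\kappa)\le E_j(S^*,p_\ell,[s,t^*],\sigma^2).$$
The last quantity is at most $\sigma^2$, because $j$ has not entered $S_{\ell+1}$ by round $t^*$. ∎

## 5 Conclusions and Open Problems

Up to logarithmic factors, ignorance of the market and a polynomial time limit together cost at most a fixed power of the minimax regret.

We have not determined the best power. It is at most $4$, and it is at least $3/2$ if the detection problem of Appendix A is hard. Our bound is informative only when $V$ is below roughly $T^{1/4}$, so a smaller exponent would also widen its range. The running time is a large polynomial, and a practical version is open. Finally, the lower bound relies on the learner not being told $\mathcal R$. We do not know whether a loss is needed when $\mathcal R$ is given as an explicit list.

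## Appendix A. Discussion of the Exponent

By Lemma 4, the sparse mixture has regret $O(VL^2)$ without knowing $\mathcal R$. Any larger power of $V$ is therefore a computational cost. We now show that such a cost follows from the hardness of a detection problem. Apart from $N,T,L,\mathcal R$ and $V_T$, the symbols in this appendix are local to it.

Fix $\varepsilon\in(0,1)$, and let $d=\lceil k^{2+\varepsilon}\rceil$ and $n=\lceil k^{2-\varepsilon}\rceil$. In *negative-spike sparse PCA* one receives $n$ independent samples from $\mathcal N(0,\Sigma)$ in $\mathbb R^d$. The task is to distinguish $\Sigma=\mathrm{Id}$ from $\Sigma=\mathrm{Id}-(1-\frac1k)vv^\top$, where $v$ is uniformly random with $k$ nonzero entries $\pm1/\sqrt k$. Efficient tests for problems of this kind are believed to need about $k^2$ samples; see [3, 18] for low-degree evidence. The reduction below is unconditional.

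**Theorem 12.** *Let $0<c<3/2$ and $c(2+\varepsilon)<3$. Suppose a randomized polynomial-time strategy has expected regret at most $(V_T(\mathcal R)+1)^c\,\mathrm{polylog}(NT)$ on every sequence from every $\mathcal R$. Then a polynomial-time test solves the problem above with advantage at least $1/200$, for all large $k$.*

*Proof.* Let $J=\lceil d/k\rceil$, $\theta=1/(10Jk^2)$, $m=J^2k^4$ and $\gamma=m\theta^2=1/100$.

*The market.* There is a cash asset, and there are $J$ blocks of $2d$ assets $(i,\pm)$ with $i\in[d]$. The game has $J$ phases.

In phase $j$, draw a fresh spike $v$, spiked samples $z_1,\dots,z_n$, and a uniform coordinate $o$ in the support of $v$. Let $y_l=\operatorname{sign}z_{l,o}$. Let $z'_l$ be $z_l$ with coordinate $o$ set to zero and the others clipped to $[-k,k]$. The *planted* assets of block $j$ are $(i,-\operatorname{sign}(v_ov_i))$, for $i\ne o$ in the support of $v$.

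Each sample is used for $m$ rounds. On each of them, draw an independent sign $\varsigma$ with mean $\theta y_l$. The returns are:

- $1\pm\varsigma z'_{l,i}/(10k)$ for asset $(i,\pm)$ of block $j$;
- $\frac12$ for the non-planted assets of earlier blocks;
- $1$ for all other assets.

Both $N$ and $T=Jnm$ are polynomial in $k$.

*The minimax value is small.* Let $\mathcal R$ be the set of vectors that occur. Take any sequence from $\mathcal R$, with $n_j$ vectors from phase $j$ and $n_{>j}$ from later phases. All returns lie in $[0.5,1.1]$.

Suppose a best CRP holds a non-planted asset of block $j$. Comparing its first-order condition with that of cash gives $0.2\,n_j\ge n_{>j}/2.2$, so $n_j\ge2n_{>j}$. Only $O(\ln T)$ blocks with $n_j>0$ can satisfy this. If $n_j=n_{>j}=0$, the asset is identical to cash on the sequence. Hence some best CRP holds at most $1+Jk+O(d\ln T)$ assets, and the sparse mixture gives $V_T(\mathcal R)=O(dL^2)$.

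*One CRP earns a lot.* Put weight $1/(4Jk)$ on each planted asset and the rest in cash. The return is $1+\theta\varsigma b_l/4$, where $b_l=-\sum_{i\ne o}\operatorname{sign}(v_ov_i)z'_{l,i}$.

Clipping changes the moments below by $o(1)$. Without it, $b_l=z_{l,o}-\sqrt k\operatorname{sign}(v_o)\langle v,z_l\rangle$. These two Gaussian terms have variances $1-o(1)$ and $1$, and covariance $1/k$. Thus $\mathbb E[y_lb_l]\to\sqrt{2/\pi}$ and $\mathbb E[b_l^2]\to2$. Using $\ln(1+x)\ge x-x^2$, the expected log-wealth of this CRP is at least $J\gamma n/15$ for large $k$.

*The strategy must earn too.* Let $Z_j$ be the factor by which its wealth grows in phase $j$. Condition on the earlier phases, on its random bits, and on $z'$. If the signs $\varsigma$ follow the uniform law $P_0$, then $\mathbb E_0Z_j\le1$. For any other law $P$ of the signs, Cauchy–Schwarz gives
$$\mathbb E_P\sqrt{Z_j}\le\big(\mathbb E_0(dP/dP_0)^2\big)^{1/2}. \tag{11}$$

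Given the labels $y_l$, the second moment in (11) is $(1+\theta^2)^{mn}\le e^{\gamma n}$. So $\Pr(\ln Z_j>2\gamma n)\le e^{-\gamma n/2}$. Let $q_j=\Pr(\ln Z_j>\gamma^2n)$. Since $\ln Z_j\le mn$ always,
$$\mathbb E\ln Z_j\le\gamma^2n+2\gamma nq_j+o(1).$$
If the average of the $q_j$ were at most $1/100$, the expected regret would be at least $0.03J\gamma n=\Omega(k^3)$. This exceeds the assumed bound $k^{c(2+\varepsilon)}\mathrm{polylog}(k)$. So the average is more than $1/100$.

*The test.* Choose $j$ uniformly and simulate the first $j-1$ phases. Then, for each $o\in[d]$, run phase $j$ on the given samples. This does not require knowing $v$. Report a spike if some run has $\ln Z_j>\gamma^2n$. On spiked samples this happens with probability more than $1/100$.

If $\Sigma=\mathrm{Id}$, the labels are uniform and independent of $z'$. Averaging over them, the second moment in (11) becomes
$$\Big(\frac{(1+\theta^2)^m+(1-\theta^2)^m}2\Big)^n\le(\cosh\gamma)^n\le e^{\gamma^2n/2}.$$
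By Markov's inequality and a union bound, the test reports a spike with probability at most $de^{-\gamma^2n/4}=o(1)$. ∎

## Appendix B. Omitted Proofs

*Proof of Lemma 1.* Let $\alpha=\langle\rho_t,u\rangle\le e^L$. Since $\sum_jv_j\mu_j=1$,
$$z:=\langle a_t,v\rangle=\sum_jv_j\min\{\mu_j\rho_{t,i_j},\Gamma\}-1 .$$
Both $\beta$ and $\beta|z|$ are at most $\frac18$, so $\beta z^2\le\frac18\min\{z^2,|z|\}$.

If no lot of $v$ is clipped, then $z=\alpha-1$. The inequality $z-\ln(1+z)\ge\frac14\min\{z^2,|z|\}$ gives $g_t(v)\ge\ln\alpha+\frac18\min\{1,z^2\}$. The claim follows from $\min\{1,\ln^2\alpha\}\le4\min\{1,z^2\}$.

If some lot of $v$ is clipped, then $z\ge\Gamma-1$, because its entry in $v$ is at least $1$. As $L\ge2$, we get $g_t(v)\ge\frac78(2L-1)\ge L+\frac1{32}\ge\ln\alpha+\frac1{32}$. ∎

*Proof of Lemma 2.* Parts 1 and 2 use induction along the list, with $1/\omega_l=(\nu+(1-p)E_l)/p$.

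For part 1, each of the three changes can only increase the objective in (3) or restrict the choice of $\phi$.

For part 2, the induction hypothesis shows that the coefficient $1/\omega_l$ for $(\bigcup_bI_b,n\nu)$ is at least the sum of the coefficients for the pairs $(I_b,\nu)$. The squared norm is additive over rounds. So for every $\phi$, the objective for the union is at least the sum of the $n$ objectives, and hence at least the sum of their minima.

For part 3, the identity $E_j=a^{j\top}K^{-1}a^j$ is the usual formula for the value of ridge regression. By the Sherman–Morrison formula and the matrix determinant lemma, the first two expressions in the display both equal $\omega_jE_j/(1+\omega_jE_j)$. Substituting $\omega_j$ from (3) gives $pE_j/(\nu+E_j)$. ∎
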